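# Two-body quantum Boltzmann machines for bounded-degree local Hamiltonians: logarithmic energy error and logarithmically many hidden qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Boltzmann machine bounds a ground-state energy from above by the energy of a parameterized thermal state. Patel, Koch, Patel, and Wilde analyzed how to train such a machine, assuming an ansatz chosen to suit the problem. Here we ask how tight the bound can be for one fixed ansatz, consisting of all one- and two-qubit couplings and no hidden qubits. For every $n$-qubit Hamiltonian of bounded locality, degree, and coefficients, we prove that this ansatz contains a state within $O(\log n)$ of the ground-state energy. For the ring cluster Hamiltonian, the error is at least a positive constant.

The main ingredient is a reduction to all-to-all two-body interactions of polynomial strength that uses $O(\log n)$ hidden qubits in total, where standard gadgets use order $n$. The reduction applies to any bounded number of layers of disjoint Pauli strings of arbitrary weight, and for this class it is optimal. Simulating one string of weight $n$, with the hidden qubits near a fixed state, requires $\frac12\log_2 n-O(1)$ of them at any coupling strength. Our results concern which states the ansatz contains, and not the cost of finding or preparing them.

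## I. Introduction

Variational methods estimate the ground-state energy of a many-body system by minimizing over a family of trial states. Their accuracy depends both on the optimizer and on the best state in the family. The second limitation cannot be overcome by taking more samples or more iterations.

Quantum Boltzmann machines (QBMs) [1, 2] use thermal states of a tunable Hamiltonian as trial states. Ref. [3] applied QBMs without hidden units to ground-state energy estimation and proved that stochastic gradient descent reaches an approximate stationary point with polynomially many thermal states. It did not bound the distance between the best trial energy and the true one. This distance vanishes if the machine can implement every term of the target Hamiltonian. However, a machine that thermalizes physically typically offers only two-body couplings, so it is natural to ask what such a machine can do for targets with higher-order interactions.

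Earlier work has identified obstructions. Some entangled states are far from all eigenstates of few-body Hamiltonians [4], and graph states are in general not unique ground states of two-body Hamiltonians [5]. Huber and Gühne [6] showed that every two-body thermal state has fidelity at most $1-2^{-n}$ with the $n$-qubit ring cluster state. These results do not decide whether the energy error is proportional to $n$.

In another direction, perturbative gadgets replace many-body terms by two-body terms with the help of hidden qubits [7–10]. They spend at least one hidden qubit on each many-body term, and hence order $n$ on a lattice Hamiltonian. Chia, Hasegawa, Le Gall, and Shen [11] recently encoded a $T$-gate circuit in a $(d+1)$-body Hamiltonian with $O(T^{1/d})$ extra qubits. This is sublinear only for three-body interactions or higher, and they asked for a size-preserving two-body reduction. For classical energy functions, $O(n^{w/2})$ auxiliary bits suffice to make a degree-$w$ polynomial quadratic [12], and logarithmically many suffice for special functions such as parity [13].

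## II. Summary of main results

Our main finding is that the terms of a Hamiltonian can share their hidden qubits. So few are then needed that a QBM without hidden units can afford to borrow them from the system itself.

In more detail, consider a Hamiltonian on $n\ge 2$ qubits,

$$
H=\sum_{k=1}^K\alpha_kP_k, \tag{1}
$$

where each $\alpha_k$ is real and each $P_k$ is a non-identity Pauli string. Repetitions are allowed. The *weight* of a string is the number of qubits on which it acts.

We say that $H$ has $\chi$ *layers* if its terms can be divided into $\chi$ groups, each consisting of strings with pairwise disjoint supports. If all weights are at most $w$ and every qubit lies in at most $D$ terms, greedy coloring gives $\chi\le wD$. We call $H$ a *bounded-degree local Hamiltonian* if $w$ and $D$ are constants and $|\alpha_k|\le1$ for all $k$.

Let $G_1,\dots,G_J$ be the $J=3n+9\binom n2$ Pauli strings of weight one or two. In the notation of [3], set

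$$
G(\theta)=\sum_j\theta_jG_j,\qquad \rho(\theta)=\frac{e^{-G(\theta)}}{\operatorname{Tr}[e^{-G(\theta)}]},\qquad f(\theta)=\operatorname{Tr}[H\rho(\theta)].
$$

The *variational gap* is $\inf_\theta f(\theta)-E_0(H)$, where $E_0$ denotes the least eigenvalue. We prove the following.

1. A Hamiltonian with $O(1)$ layers and bounded coefficients can be simulated, to inverse-polynomial accuracy, by a two-body Hamiltonian of polynomial norm with $O(\log n)$ hidden qubits (Theorem 1).
2. For the same notion of simulation, $\Omega(\log n)$ hidden qubits are necessary, already for a single string of weight $n$ (Theorem 2).
3. The worst-case variational gap over bounded-degree local Hamiltonians lies between a positive constant and $O(\log n)$. For bounded weight and arbitrary degree, the gap is $O(n^{-1/4})\|\alpha\|_1$ (Theorem 3).

The next three sections state these results precisely and explain the ideas. Full proofs are in the appendices.

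## III. Simulation with few hidden qubits

An operator is *$d$-body* if it is a linear combination of Pauli strings of weight at most $d$. In particular, a one-body operator may be a sum of fields over all qubits. For a register of $m$ hidden qubits, let $V_0=I\otimes|0^m\rangle$ and $\Pi=I-V_0V_0^\dagger$. The following definition is modeled on those of [14, 15].

**Definition (Simulation).** A Hamiltonian $G$ on $n+m$ qubits *$\varepsilon$-simulates* $H$ if

$$
G\ \ge\ H\otimes I-\varepsilon+\varepsilon^{-1}\Pi, \tag{2}
$$

and there is an isometry $V$ such that

$$
\|V-V_0\|\le\varepsilon,\qquad V^\dagger GV\le H+\varepsilon. \tag{3}
$$

For sufficiently small $\varepsilon$, the low-lying spectrum of $G$ approximates the whole spectrum of $H$. The visible marginal of a thermal state of $G$ then also approximates the corresponding thermal state of $H$ (Lemma 4).

**Theorem 1.** *Let $H$ be as in (1), with all $|\alpha_k|\le1$, and let $\varepsilon\in(0,1/2]$.*

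*(a) If $H$ has $\chi$ layers, then it is $\varepsilon$-simulated by a two-body Hamiltonian with $O(\chi+\log(n/\varepsilon))$ hidden qubits and norm $\operatorname{poly}(n,\chi,1/\varepsilon)$.*

*(b) If all weights are at most $w$, then $H$ is $\varepsilon$-simulated by a two-body Hamiltonian with $O_w(\sqrt K+\log(n/\varepsilon))$ hidden qubits and norm $(nK/\varepsilon)^{O_w(1)}$.*

The construction has three steps. First, we give each string of a layer its own resonance frequency. A pulse tuned to frequency $x$ applies string number $x$, while every other qubit makes nearly a whole number of turns. This kind of addressing is familiar from magnetic resonance [16]. It expresses the layer, approximately and up to a constant, as

$$
-\sum_x\cos(L_0+xL_1),
$$

where $L_0$ and $L_1$ are one-body operators.

Second, we replace the cosine by a comb of Lorentzians indexed by an integer $y$. Two binary registers, held in uniform superposition, carry out the sums over $x$ and $y$, much as in a linear combination of unitaries [17]. Up to a constant, the layer becomes a negative multiple of

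$$
\langle0|\,\big[\gamma^2+(L_0+\hat xL_1-2\pi\hat y)^2\big]^{-1}|0\rangle. \tag{4}
$$

Here $\hat x$ and $\hat y$ are one-body operators on logarithmically many qubits, shared by all layers.

Third, expression (4) is a formula of constant size in one-body operators. Mediator gadgets remain valid when single-qubit Pauli operators are replaced by one-body operators, so the formula costs only $O(1)$ further qubits per layer.

## IV. Lower bound on the number of hidden qubits

The logarithm in Theorem 1(a) is necessary even when $\chi=1$, the accuracy is constant, and the couplings are arbitrarily strong.

**Theorem 2.** *For all sufficiently large $n$, if a $d$-body Hamiltonian with $m$ hidden qubits $\frac1{20}$-simulates $X^{\otimes n}$, then*

$$
m\ \ge\ \tfrac12\log_2n-\log_2d-4.
$$

The proof is a spectral version of the polynomial method [18]. We rotate every visible qubit by an angle $t$, which makes the entries of the simulator trigonometric polynomials of degree $d$. After adding a suitable fixed operator, order $2^n$ eigenvalues must each cross a threshold order $\sqrt n$ times. The determinant can have that many zeros only if the hidden register is large.

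## V. Variational gap without hidden qubits

We now return to the setting of [3], in which every qubit is visible.

**Theorem 3.** *Let $H$ be as in (1).*

*(a) If $H$ has $\chi$ layers and all $|\alpha_k|\le1$, then some $\theta$ with $\|\theta\|_\infty\le\operatorname{poly}(n,\chi)$ satisfies*

$$
f(\theta)\le E_0(H)+O(\chi^2+\chi\log n).
$$

*(b) If all weights are at most $w$, then some $\theta$ with $\|\theta\|_\infty\le n^{O_w(1)}$ satisfies*

$$
f(\theta)\le E_0(H)+O_w(n^{-1/4})\,\|\alpha\|_1.
$$

*(c) Let $H=-\sum_{q\in\mathbb Z_n}Z_{q-1}X_qZ_{q+1}$ with $n\ge5$, and let $|C\rangle$ be its ground state. Then, for every $\theta$,*

$$
\langle C|\rho(\theta)|C\rangle\le\tfrac{1944}{1945},\qquad f(\theta)\ge E_0(H)+10^{-3}.
$$

For the upper bounds, we give up the terms touching a small set of qubits and use those qubits to simulate the remaining terms. Part (c) replaces the fidelity bound $1-2^{-n}$ of [6] by one that is independent of $n$.

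## VI. Discussion

Theorem 3 shows that, for bounded-degree local Hamiltonians, adding higher-order terms to the two-body ansatz can improve the optimal energy per qubit by only $O(n^{-1}\log n)$. The price is all-to-all connectivity and polynomially large couplings. We have not optimized the degree of this polynomial. The parameters in Theorem 3(a) are explicit, but we do not claim that gradient descent finds them or that the resulting thermal state is easy to prepare.

Theorem 1(a) also gives a two-body reduction of the kind requested in [11]. Its coefficients can be computed to the necessary precision in polynomial time. For fixed $k$ and $\eta>0$, the sparsification lemma [19] reduces $k$-SAT on $n$ variables to $2^{\eta n}$ instances in which each variable occurs $O(1)$ times. Up to a constant, the number of violated clauses in such an instance is a bounded-degree local Hamiltonian, so it has a two-body simulator on $n+O(\log n)$ qubits.

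Under the strong exponential time hypothesis, there is therefore no fixed $c>0$ for which a classical algorithm estimates the ground-state energy of $N$-qubit two-body Hamiltonians of polynomial norm, to small constant error, in time $O(2^{(1-c)N})$.

## VII. Conclusion and outlook

We have shown that $\Theta(\log n)$ hidden qubits are necessary and sufficient, in the worst case, for two-body simulation of Hamiltonians with a bounded number of layers and bounded coefficients. As a consequence, the two-body QBM has variational gap $O(\log n)$ on bounded-degree local Hamiltonians.

Two questions remain open. We do not know whether the worst-case variational gap is bounded or grows with $n$. Also, Theorem 2 uses a string of large weight, so it leaves open whether targets of bounded weight and degree can be simulated with $o(\log n)$ hidden qubits.

## Appendix A: Preliminaries

### 1. Notation

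We write $\|\cdot\|$ for the operator norm and $\nu_r=|1\rangle\langle1|$ for the projector on qubit $r$. Identity tensor factors are usually omitted, and scalars stand for multiples of the identity. The thermal state of $A$ at inverse temperature $\beta$ is $\rho_\beta(A)=e^{-\beta A}/Z_A$, and $D(\cdot\|\cdot)$ is the quantum relative entropy. The constant in $O_w(\cdot)$ may depend on $w$.

### 2. Standard results and properties of simulation

We use three known facts.

*Matrix Hoeffding inequality* [20, Theorem 1.3]. If $Y_1,\dots,Y_T$ are independent, identically distributed Hermitian operators on $n$ qubits with $\|Y_t\|\le1$, then

$$
\Pr\Big[\Big\|\frac1T\sum_tY_t-\mathbb E Y_1\Big\|\ge\delta\Big]\le2^{n+1}e^{-T\delta^2/32}. \tag{A1}
$$

*Hypercontractivity* [21]. Let $\|A\|_{(p)}=(2^{-n}\operatorname{Tr}|A|^p)^{1/p}$. Every two-body Hermitian operator on $n$ qubits satisfies

$$
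\|A\|_{(4)}\le3\|A\|_{(2)}. \tag{A2}
$$

*Poisson summation*, applied to $e^{-\gamma|t|}$. For $\gamma>0$ and real $u$,

$$
\sum_{y\in\mathbb Z}\frac{2\gamma}{\gamma^2+(u-2\pi y)^2}=1+2\sum_{r\ge1}e^{-\gamma r}\cos(ru). \tag{A3}
$$

**Lemma 4 (Properties of Simulation).** *Suppose that $G$ $\varepsilon$-simulates $H$ with $m$ hidden qubits.*

*(i) If $G'$ $\varepsilon'$-simulates $G$, then $G'$ $(\varepsilon+\varepsilon')$-simulates $H$. Changing $G$ or $H$ by $\delta$ in norm increases the error by at most $\delta$.*

*(ii) We have $|E_0(G)-E_0(H)|\le\varepsilon$. If $\varepsilon^{-1}\ge2\|H\|$, the same holds for each of the lowest $2^n$ eigenvalues.*

*(iii) For $\beta>0$, the visible marginal $\sigma$ of $\rho_\beta(G)$ satisfies $D(\sigma\|\rho_\beta(H))\le2\beta\varepsilon+2^me^{-\beta/\varepsilon}$.*

*Proof.* For (i), chain the two inequalities (2), noting that the sum of the projectors $\Pi$ for two registers dominates the projector $\Pi$ for their union. For (3), compose the isometries. The claim about perturbations is immediate.

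Set $\widetilde H=H+\varepsilon^{-1}\Pi$, and let $E_j$ denote eigenvalues in increasing order. By (2), (3), and the min-max principle,

$$
E_j(\widetilde H)-\varepsilon\le E_j(G)\le E_j(H)+\varepsilon\qquad(0\le j<2^n).
$$

This proves (ii). It also gives $Z_G\ge e^{-\beta\varepsilon}Z_H$, while $Z_{\widetilde H}\le Z_H(1+2^me^{-\beta/\varepsilon})$. Hence

$$
D(\rho_\beta(G)\|\rho_\beta(\widetilde H))=\beta\operatorname{Tr}[\rho_\beta(G)(\widetilde H-G)]+\ln\frac{Z_{\widetilde H}}{Z_G}\le2\beta\varepsilon+2^me^{-\beta/\varepsilon}.
$$

Tracing out the hidden qubits proves (iii). ∎

### 3. Perturbative gadgets

The next two lemmas are versions of the projection lemma [7] and of mediator gadgets [8]. We prove them in the form that we need.

**Lemma 5 (Pinning).** *Let $A$ be Hermitian on a system and $m$ hidden qubits. If $\lambda\ge2\|A\|+(4\|A\|^2+1)/\varepsilon$, then $A+\lambda\sum_{r=1}^m\nu_r$ $\varepsilon$-simulates $A_0=V_0^\dagger AV_0$.*

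*Proof.* Condition (3) holds with $V=V_0$. The operator $A-A_0\otimes I$ has norm at most $2\|A\|$, and its compression to the range of $V_0$ is zero. Thus, for a unit vector $\psi$ with $z=\|\Pi\psi\|$,

$$
\langle\psi|(A-A_0\otimes I)|\psi\rangle\ge-4\|A\|z-2\|A\|z^2\ge-\varepsilon-\Big(\frac{4\|A\|^2}{\varepsilon}+2\|A\|\Big)z^2.
$$

Since $\sum_r\nu_r\ge\Pi$, condition (2) follows. ∎

**Lemma 6 (Mediators).** *Let $A$, $B_1,\dots,B_R$, and $C_1,\dots,C_R$ have norm at most $\Lambda\ge1$, with $A$ Hermitian and every $C_r\ge I$. For some $\lambda=\operatorname{poly}(R,\Lambda,1/\varepsilon)$, the Hamiltonian*

$$
G=A+\sum_{r=1}^R\Big(\lambda B_r\otimes|1\rangle\langle0|_r+\lambda B_r^\dagger\otimes|0\rangle\langle1|_r+\lambda^2C_r\otimes\nu_r\Big),
$$

*with $R$ hidden qubits, $\varepsilon$-simulates $H=A-\sum_rB_r^\dagger C_r^{-1}B_r$.*

*Proof.* Write $G-H=\sum_rT_r$, where $T_r$ is the $r$th summand above plus $B_r^\dagger C_r^{-1}B_r$. For a unit vector $\psi=\psi_0\otimes|0\rangle_r+\psi_1\otimes|1\rangle_r$, put $u=C_r^{-1/2}B_r\psi_0$ and $v=\lambda C_r^{1/2}\psi_1$. If $\lambda\ge2$, then

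$$
\langle\psi|T_r|\psi\rangle\ge\|u+v\|^2\ge\frac{\|v\|^2-2\|u\|^2}{\lambda}\ge\lambda\|\psi_1\|^2-\frac{2\Lambda^2}{\lambda}.
$$

The first inequality discards $\|C_r^{-1/2}B_r\psi_1\|^2$. The second uses $\|v\|^2\le2\|u+v\|^2+2\|u\|^2$. Summing over $r$ gives

$$
G\ge H-2R\Lambda^2/\lambda+\lambda\Pi. \tag{A4}
$$

Next let $F_r=C_r^{-1}B_r$, let $|e_r\rangle$ be the basis state with only hidden qubit $r$ excited, and set $W=V_0-\lambda^{-1}\sum_rF_r\otimes|e_r\rangle$. Direct multiplication gives

$$
W^\dagger W=I+\lambda^{-2}\sum_rF_r^\dagger F_r,\qquad W^\dagger GW=H+\lambda^{-2}\sum_rF_r^\dagger AF_r.
$$

Suppose that $\mu=R\Lambda^2/\lambda^2\le1$. Then the isometry $V=W(W^\dagger W)^{-1/2}$ satisfies

$$
\|V-V_0\|\le2\sqrt\mu,\qquad\|V^\dagger GV-H\|\le\mu(\|H\|+\Lambda). \tag{A5}
$$

Because $\|H\|\le\Lambda+R\Lambda^2$, a polynomially large $\lambda$ turns (A4) and (A5) into (2) and (3). ∎

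## Appendix B: Proofs of main results

### 1. Organization

Section B2 shows that short products of one-body operators are cheap to simulate. Section B3 gives the two approximations behind (4). Sections B4, B5, and B6 prove Theorems 1, 2, and 3, respectively.

### 2. Products of one-body operators

A *product term of length $d$* is an operator $L_1\cdots L_d+(L_1\cdots L_d)^\dagger$, where the factors are one-body operators. The factors need not commute or be Hermitian.

**Lemma 7 (Product Terms).** *Fix $d$. Let $H$ be the sum of a two-body Hamiltonian and $R$ product terms of length at most $d$. Suppose that the two-body part and all factors have norm at most $\Lambda\ge1$. Then $H$ is $\varepsilon$-simulated by a two-body Hamiltonian with $O_d(R)$ hidden qubits and norm polynomial in $R$, $\Lambda$, and $1/\varepsilon$.*

*Proof.* Terms of length at most two are already two-body. For a term of length $d\ge3$, let $W=L_2\cdots L_{d-1}$. For $\zeta\in\{1,i,-1,-i\}$, define

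$$
B_\zeta=L_1^\dagger+\zeta L_d,\qquad W_\zeta=\tfrac14(\bar\zeta W+\zeta W^\dagger).
$$

Since $\sum_\zeta\zeta=\sum_\zeta\zeta^2=0$, the term equals $\sum_\zeta B_\zeta^\dagger W_\zeta B_\zeta$.

Take $\kappa\ge2\max\{1,\|W\|\}$ and set $C_\zeta=\kappa+W_\zeta$, so that $C_\zeta\ge\kappa/2\ge1$. Then

$$
B_\zeta^\dagger W_\zeta B_\zeta=\kappa B_\zeta^\dagger B_\zeta-(\kappa B_\zeta)^\dagger C_\zeta^{-1}(\kappa B_\zeta)+B_\zeta^\dagger W_\zeta^2C_\zeta^{-1}B_\zeta.
$$

The first summand is two-body. The last has norm at most $2\|B_\zeta\|^2\|W\|^2/\kappa$. For polynomially large $\kappa$, all such last summands can be dropped with total error at most $\varepsilon/(2d)$.

Apply Lemma 6, with error $\varepsilon/(2d)$, to all the middle summands at once. Each new term is two-body, except for $\lambda^2W_\zeta\nu_r$. Since $\nu_r$ is one-body and commutes with $W$, this is a product term of length $d-1$.

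One round thus lowers the maximum length by one. It adds at most $4R$ qubits, leaves at most $4R$ product terms, and increases the norms polynomially. The claim follows from $d-2$ rounds and Lemma 4(i). ∎

### 3. Compression of a layer

**Lemma 8 (Addressing).** *Let $T=\sum_{j=0}^{r-1}a_jP_j$, where the $a_j\in[-1,1]$ and the $P_j$ are non-identity Pauli strings on $n$ qubits with disjoint supports. Suppose that all weights have the same parity $p\in\{0,1\}$. Let $N_1\ge n$ be an integer and let $\delta\in(0,1)$. Then there are Hermitian one-body operators $L_0,L_1$, of norm $\operatorname{poly}(N_1,1/\delta)$, such that*

$$
\Big\|T-(N_1-r)(1-p)+\sum_{x=0}^{N_1-1}\cos(L_0+xL_1)\Big\|\le\delta.
$$

*Proof.* Let $S_j$ be the support of $P_j$, let $b_j=|S_j|$, and write $P_j=\prod_{q\in S_j}\sigma_q$. Choose a Pauli operator $\tau_q$ on qubit $q$ that anticommutes with $\sigma_q$.

Since $p+b_j$ is even, $s_j=i^{p+b_j}$ is a sign. Assign the angle $\phi_q=\arcsin(-s_ja_j)$ to one distinguished qubit of $S_j$, and $\phi_q=\pi/2$ to the others. With $M=\lceil nN_1/\delta\rceil$, define $L_0$ and $L_1$ by

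$$
L_0+xL_1=\frac{p\pi}2+\sum_j\sum_{q\in S_j}\big(\phi_q\sigma_q+2\pi M(j-x)\tau_q\big).
$$

The supports are disjoint, so $e^{i(L_0+xL_1)}$ is $i^p$ times a tensor product of single-qubit unitaries.

Suppose that $q\in S_j$ with $j\ne x$. The generator on qubit $q$ has eigenvalues $\pm(\phi_q^2+\omega^2)^{1/2}$, where $\omega=2\pi M|j-x|$. These lie within $\phi_q^2/(2\omega)\le1/M$ of multiples of $2\pi$. The corresponding unitary is therefore within $1/M$ of the identity. Replacing all such factors by the identity costs at most $n/M$.

If $x\ge r$, what remains is $i^p$, whose Hermitian part is $1-p$. If $x<r$, let $\phi$ be the distinguished angle of $S_x$, and let $P'_x$ be $P_x$ with the distinguished factor removed. What remains is

$$
i^{p+b_x-1}\cos\phi\;P'_x+i^{p+b_x}\sin\phi\;P_x.
$$

The first summand is anti-Hermitian, and the second equals $-a_xP_x$.

Finally, $\cos(L_0+xL_1)$ is the Hermitian part of $e^{i(L_0+xL_1)}$, and $r\le n\le N_1$. Summing over $x$ proves the claim, with error at most $N_1n/M\le\delta$. ∎

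**Lemma 9 (Comb of Lorentzians).** *For $\gamma\ge1$, an integer $N\ge1$, and $|u|\le\pi N$,*

$$
\Big|\cos u+\frac{e^\gamma}2-\gamma e^\gamma\sum_{y=-N}^{N-1}\frac1{\gamma^2+(u-2\pi y)^2}\Big|\le2e^{-\gamma}+\frac{\gamma e^\gamma}N.
$$

*Proof.* Multiply (A3) by $e^\gamma/2$. The harmonics with $r\ge2$ contribute at most $e^{-\gamma}/(1-e^{-\gamma})\le2e^{-\gamma}$. Every omitted $y$ has $|y|\ge N$, and hence $|u-2\pi y|\ge\pi|y|$. The omitted terms contribute at most $2\gamma e^\gamma\sum_{y\ge N}(\pi y)^{-2}\le\gamma e^\gamma/N$. ∎

### 4. The two-body simulator

We prove a slightly stronger form of Theorem 1(a), which we also use for part (b).

**Proposition 10 (Layered Hamiltonians).** *Let $H=H_2+\sum_k\alpha_kP_k$ act on $n$ qubits, where $H_2$ is a two-body Hamiltonian and the sum has $\chi$ layers. Suppose that $\|H_2\|$ and all $|\alpha_k|$ are at most $\Lambda\ge1$. For $\varepsilon\in(0,1/2]$, there is a two-body $\varepsilon$-simulator of $H$ with $O(\chi+\log(n\Lambda/\varepsilon))$ hidden qubits and norm $\operatorname{poly}(n,\chi,\Lambda,1/\varepsilon)$.*

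*Proof.* Split each layer according to the parity of the weights, so that $H=H_2+\Lambda\sum_{\ell=1}^{2\chi}T_\ell$. Let $N_1$ be the least power of two that is at least $n$, and let $\delta=\varepsilon/(16\chi\Lambda)$. Apply Lemma 8 to each $T_\ell$ to obtain $L_{0,\ell}$ and $L_{1,\ell}$.

Set $\gamma=\ln(4N_1/\delta)$. Choose a power of two $N=\operatorname{poly}(n,1/\delta)$ that is at least $2N_1\gamma e^\gamma/\delta$ and at least $\|L_{0,\ell}+xL_{1,\ell}\|$ for all $\ell$ and $0\le x<N_1$. By functional calculus, Lemma 9 applies to each of these operators, with error at most $\delta/N_1$.

Introduce two registers of $\log_2N_1$ and $\log_2(2N)$ qubits. Index the qubits of each register from zero, and denote their Pauli $X$ operators by $X_b$ and $X'_b$. Define

$$
\hat x=\sum_b2^b\,\frac{I+X_b}2,\qquad\hat y=-N+\sum_b2^b\,\frac{I+X'_b}2,\qquad Q_\ell=L_{0,\ell}+\hat xL_{1,\ell}-2\pi\hat y.
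$$

In the all-zero state, the joint eigenvalue of $(\hat x,\hat y)$ is uniformly distributed. Therefore

$$
\langle0|(\gamma^2+Q_\ell^2)^{-1}|0\rangle=\frac1{2NN_1}\sum_{x=0}^{N_1-1}\sum_{y=-N}^{N-1}\big[\gamma^2+(L_{0,\ell}+xL_{1,\ell}-2\pi y)^2\big]^{-1}.
$$

Let $\xi^2=2\Lambda NN_1\gamma e^\gamma$. By Lemmas 8 and 9, there is a polynomially bounded real constant $c$ such that

$$
A=H_2+c-\xi^2\sum_\ell(\gamma^2+Q_\ell^2)^{-1}
$$

satisfies $\|H-\langle0|A|0\rangle\|\le2\chi\cdot\Lambda\cdot2\delta=\varepsilon/4$.

We now perform three simulations, each with error $\varepsilon/4$.

1. By Lemma 5, $A'=A+\lambda_1\sum_r\nu_r$ simulates $\langle0|A|0\rangle$, where $r$ runs over the qubits of the two registers.

2. Apply Lemma 6 with $B_\ell=\xi I$ and $C_\ell=\gamma^2+Q_\ell^2$. With $2\chi$ new qubits indexed by $\ell$, the operator $A'$ is simulated by
$$
A''=H_2+c+\lambda_1\sum_r\nu_r+\sum_\ell\big(\lambda_2\xi X_\ell+\lambda_2^2\gamma^2\nu_\ell+\lambda_2^2Q_\ell^2\nu_\ell\big).
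$$

3. The operators $L_{0,\ell}-2\pi\hat y$, $\hat x$, $L_{1,\ell}$, and $\nu_\ell$ are all one-body. Hence $Q_\ell^2\nu_\ell$ is a sum of four products of at most five one-body operators. Being Hermitian, it is also a sum of four product terms. The rest of $A''$ is two-body, so Lemma 7 gives a two-body simulator of $A''$ with $O(\chi)$ new qubits.

By Lemma 4(i), the total error is at most $\varepsilon$. Each step increases the norm polynomially. The number of hidden qubits is $\log_2(2NN_1)+O(\chi)$, as claimed. ∎

*Proof of Theorem 1.* Part (a) is the case $H_2=0$ and $\Lambda=1$.

For (b), we first reduce the degree. Let $D=\lceil\sqrt K\rceil$, and order the single-qubit factors of each string. We perform rounds $t=1,\dots,w$.

In round $t$, for each single-qubit Pauli operator $\sigma$, consider the terms whose $t$th factor is $\sigma$. Collect them into disjoint groups of exactly $D$ terms, leaving fewer than $D$ ungrouped. The round has at most $K/D\le D$ groups in total.

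The sum of a group has the form $\sigma W$, where $W$ is Hermitian and acts on other qubits. With $B=(\kappa\sigma-W/\kappa)/\sqrt2$, we have

$$
\sigma W=\frac{\kappa^2}2-B^2+\frac{W^2}{2\kappa^2}.
$$

For polynomially large $\kappa$, drop the last summand and apply Lemma 6, with $C_r=I$, to all groups at once. A group becomes a two-body Hamiltonian plus a real multiple of $X_rW$. Thus each term of the group has its coefficient rescaled and its $t$th factor replaced by $X$ on the group's new qubit.

After $w$ rounds, we have a two-body Hamiltonian plus $K$ strings of weight at most $w$, with at most $wD$ new qubits. Each new qubit lies in $D$ of these strings, and each original qubit in fewer than $3wD$. The strings therefore form at most $3w^2D$ layers.

Allot error $\varepsilon/(2w)$ to each round. All norms and coefficients are then $(nK/\varepsilon)^{O_w(1)}$. Proposition 10, with error $\varepsilon/2$, completes the proof. ∎

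### 5. Lower bound on hidden qubits

*Proof of Theorem 2.* Let $G$ be the simulator and let $\varepsilon=1/20$. For $x\in\{0,1\}^n$, write $|x|$ for the Hamming weight and $\bar x$ for the complement. Define $U_t|x\rangle=e^{it|x|}|x\rangle$ and $H(t)=U_tX^{\otimes n}U_t^\dagger$, so that

$$
H(t)|x\rangle=e^{it(n-2|x|)}|\bar x\rangle.
$$

Set $s=\lfloor\sqrt n/2\rfloor$ and $\Omega=\{x:|x|<n/2-s\}$. Binomial coefficients increase up to $n/2$, so there is an injection $x\mapsto x'$ from $\Omega$ to $\{0,1\}^n$ with $|x'|=|x|+s$.

Add one qubit, used only in the analysis. Let $F$ be the Hermitian operator that exchanges

$$
|x,0\rangle\leftrightarrow|x',1\rangle,\qquad|\bar x,0\rangle\leftrightarrow|\overline{x'},1\rangle\qquad(x\in\Omega)
$$

and annihilates every other basis vector. The listed vectors are distinct because $|x|,|x'|<n/2$. Hence $\|F\|=1$.

For each $x\in\Omega$, the vectors $|x,0\rangle$, $|\bar x,0\rangle$, $|\overline{x'},1\rangle$, $|x',1\rangle$ span an invariant subspace of $H(t)+F$. On this subspace, the operator describes hopping around a four-cycle, with amplitudes of modulus one whose product is $e^{2ist}$. Its eigenvalues there are

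$$
2\cos\frac{st+\pi j}2,\qquad j=0,1,2,3.
$$

On the orthogonal complement of these subspaces, the eigenvalues are $\pm1$.

Let $t_l=\pi l/(2s)$ for $l=0,\dots,4s$. For even $l$, the operator $H(t_l)+F$ has eigenvalue $-2$ with multiplicity $|\Omega|$. For odd $l$, its least eigenvalue is $-\sqrt2$.

Now consider the following matrix of dimension $2^{n+m+1}$:

$$
M(t)=U_tGU_t^\dagger+F+1.7.
$$

By (2), $M(t)\ge H(t)+F+1.7-\varepsilon$. Thus $M(t_l)$ is positive definite for odd $l$. The isometry $V_t=U_tVU_t^\dagger$ is within $\varepsilon$ of $V_0$, so (3) gives

$$
V_t^\dagger M(t)V_t\le H(t)+F+1.7+3\varepsilon.
$$

By the min-max principle, $M(t_l)$ has at least $|\Omega|$ negative eigenvalues for even $l$.

The ordered eigenvalues are continuous in $t$. Each of the lowest $|\Omega|$ therefore vanishes somewhere in each interval $(t_l,t_{l+1})$. If $M(t_*)$ has a kernel of dimension $j$, then $\det M(t)$ vanishes to order at least $j$ at $t_*$, because $j$ columns are $O(t-t_*)$ in a suitable basis. It follows that $\det M$ has at least $4s|\Omega|$ zeros in $(0,2\pi)$, counted with multiplicity.

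On the other hand, $G$ changes the visible Hamming weight by at most $d$. The entries of $M(t)$ are thus trigonometric polynomials of degree at most $d$. So $\det M$ is a nonzero trigonometric polynomial of degree at most $d\,2^{n+m+1}$, and it has at most $d\,2^{n+m+2}$ zeros in a period. Comparing the two counts gives

$$
2^m\ge\frac sd\cdot\frac{|\Omega|}{2^n}.
$$

By the central limit theorem, $|\Omega|/2^n$ tends to the probability that a standard normal variable is below $-1$, which exceeds $0.15$. Hence $2^m\ge\sqrt n/(16d)$ for all sufficiently large $n$. ∎

### 6. Variational gap

**Lemma 11 (Borrowing Visible Qubits).** *Let $S$ be a subset of the $n$ qubits, and let $\widetilde H$ act on its complement. Suppose that $\widetilde H$ has a two-body $\frac12$-simulator $G$ with at most $|S|$ hidden qubits. Then some $\theta$ with $\|\theta\|_\infty\le n\|G\|$ satisfies, for every $c>0$,*

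$$
f(\theta)\le E_0(H)+2\|H-c\widetilde H\|+2c.
$$

*Proof.* Use qubits of $S$ as the hidden qubits, and let $G(\theta)$ be the traceless part of $nG$. Every Pauli coefficient is at most $n\|G\|$ in modulus.

The state $\rho(\theta)$ minimizes the free energy of $G$ at inverse temperature $n$, and its entropy is at most $n\ln2$. Therefore $\operatorname{Tr}[G\rho(\theta)]\le E_0(G)+\ln2$. By (2) and Lemma 4(ii),

$$
\operatorname{Tr}[\widetilde H\rho(\theta)]\le E_0(\widetilde H)+2.
$$

Multiply by $c$. Replacing $c\widetilde H$ by $H$ then changes each side by at most $\|H-c\widetilde H\|$. ∎

*Proof of Theorem 3(a).* Let $m_0=O(\chi+\log n)$ bound the number of hidden qubits in Theorem 1(a) for $\varepsilon=1/2$, at most $\chi$ layers, and at most $n$ qubits. If $m_0\ge n$, then $\theta=0$ suffices, since $f(0)=0$ and $\|H\|\le\chi n\le\chi m_0$.

Otherwise, choose any set $S$ of $m_0$ qubits, and let $\widetilde H$ be the sum of the terms that avoid $S$. Each qubit lies in at most $\chi$ terms, so $\|H-\widetilde H\|\le\chi m_0$. Apply Lemma 11 with $c=1$. ∎

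*Proof of Theorem 3(b).* By scaling, assume $\|\alpha\|_1=1$. Let $T=\lceil n^{3/2}\rceil$. Let $m_0=O_w(n^{3/4})$ bound the number of hidden qubits in Theorem 1(b) for $\varepsilon=1/2$, at most $T$ terms, and at most $n$ qubits. If $m_0\ge n$, then $n=O_w(1)$ and $\theta=0$ suffices.

Otherwise, define the load of a qubit as the sum of $|\alpha_k|$ over the terms acting on it. The total load is at most $w$. Let $S$ consist of the $m_0$ qubits of least load, and let $H'$ be the sum of the terms avoiding $S$. Then $\|H-H'\|\le wm_0/n$.

Draw $k$ with probability $|\alpha_k|$. Set $Y=\operatorname{sgn}(\alpha_k)P_k$ if $P_k$ avoids $S$, and $Y=0$ otherwise, so that $\mathbb EY=H'$. For $\delta=8n^{-1/4}$, the right side of (A1) is at most $2^{n+1}e^{-2n}<1$. Hence some sum $\widetilde H$ of $T$ samples satisfies $\|H'-\widetilde H/T\|\le8n^{-1/4}$.

This sum has at most $T$ terms, all with coefficients $\pm1$. Theorem 1(b) and Lemma 11, with $c=1/T$, give

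$$
f(\theta)-E_0(H)\le\frac{2wm_0}n+16n^{-1/4}+\frac2T=O_w(n^{-1/4}).\qquad∎
$$

*Proof of Theorem 3(c).* Let $g_q=Z_{q-1}X_qZ_{q+1}$. The cluster state $|C\rangle$ is the unique joint $+1$ eigenvector of these commuting operators, so

$$
f(\theta)-E_0(H)\ge2\big(1-\langle C|\rho(\theta)|C\rangle\big).
$$

Since $2/1945>10^{-3}$, it suffices to prove the fidelity bound. The case $\theta=0$ is immediate. Otherwise, write $G=G(\theta)$ and $v=\|G\|_{(2)}=(\sum_j\theta_j^2)^{1/2}>0$.

We first bound the moments of $G$ in $|C\rangle$. The *syndrome* of a Pauli string is the set of $q$ for which it anticommutes with $g_q$. Strings with different syndromes map $|C\rangle$ to orthogonal vectors. For $n\ge5$, every non-identity stabilizer of $|C\rangle$ has weight at least three [5, 6]. Thus every $G_j$ has a nonempty syndrome, and $\langle C|G|C\rangle=0$.

At most six of the $G_j$ share a given syndrome. To see this, fix an element $q$ of that syndrome. The string must contain one of the six single-qubit Pauli operators that anticommute with $g_q$. Its remaining factor has weight at most one and a prescribed syndrome. This determines that factor, since two different choices would produce a stabilizer of weight one or two. By the Cauchy–Schwarz inequality within each syndrome class,

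$$
\langle C|G^2|C\rangle\le6v^2.
$$

Next, Hölder's inequality and (A2) give $\|G\|_{(1)}\ge\|G\|_{(2)}^3/\|G\|_{(4)}^2\ge v/9$. Since $G$ is traceless, its negative part accounts for half of this norm. Therefore $E_0(G)\le-v/18$.

Let $|\phi\rangle$ be a ground vector of $G$, and let $p=|\langle\phi|C\rangle|^2$. Cantelli's inequality states that a random variable with mean zero and variance at most $\sigma^2$ is at most $-a<0$ with probability at most $\sigma^2/(\sigma^2+a^2)$. Applying it to a measurement of $G$ in $|C\rangle$ yields

$$
p\le\frac6{6+18^{-2}}=\frac{1944}{1945}.
$$

Finally, let $p_1\ge p_2$ be the two largest eigenvalues of $\rho(\theta)$. The vector $|\phi\rangle$ has eigenvalue $p_1$, and $p_1+p_2\le1$. Hence

$$
\langle C|\rho(\theta)|C\rangle\le p_1p+p_2(1-p)\le\max\{p,\tfrac12\}\le\frac{1944}{1945}.\qquad∎
$$
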